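# Sharp rates for well-conditioned black-box optimization in normed spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box function has conditioning number $c$ when its optimality gap is proportional to the distance to its maximizer, up to a factor $c$. Optimistic solvers converge geometrically on such functions, but each halving of the error costs a number of evaluations exponential in the dimension $d$. We determine the optimal base of this exponential on $\mathbb R^d$, when evaluations are allowed anywhere and computation is free. For the Euclidean norm the base is $K=(c+1/c)/2$. A deterministic comparison-based solver reaches accuracy $\varepsilon$ with $\tilde O(d^2)K^d\ln(1/\varepsilon)$ evaluations. When $K^d\ge128$ and $\varepsilon\le 1/(4dK)$, no randomized solver improves on this by more than a factor $\tilde O(d^2)$. For any known norm the base lies between $(c-1)/2$ and $(c+1)/2$, and neither end can be improved. For an unknown norm within a factor $\Lambda\ge2\sqrt d$ of the Euclidean one, and $\varepsilon<1/(2\sqrt d)$, the cost is $c^d$ up to factors polynomial in $d$, $c$ and $\ln(\Lambda/\varepsilon)$. The main tool is a geometric theorem that finds two heavy, well-separated balls in any bounded measure without a small heavy cluster.

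## 1 Introduction

Fast rates in global optimization usually rest on one assumption: around its maximizer, the objective is squeezed between two multiples of the same distance. This is the basic example of near-optimality dimension zero for DOO, SOO and SequOOL [2, 3], and it is the fast regime of LIPO [4]. Malherbe, Grosnit, Tutunov, Wang and Bou-Ammar [1] call the ratio $c$ of the two multiples the *conditioning number*. They observe that on large search spaces the constants in a rate decide whether it says anything, and they state bounds for tree searches on the hypercube whose constants are explicit exponentials in $d$ with a base depending on $c$.

This raises the question of the best possible base, already in the continuous spaces where optimistic methods originated. The upper bounds known to us involve covering a ball by balls $c$ times smaller, which costs at least $c^d$. Existing lower bounds show that some exponential is needed [7], but do not identify it.

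We answer the question on $\mathbb R^d$, for unconstrained evaluations.

First, we prove a two-ball theorem that holds in every norm (Section 3).

Second, we use it to show that the Euclidean base is exactly
$$K=\frac{c+1/c}{2}.$$
Our upper and lower bounds are both proportional to $K^d\ln(1/\varepsilon)$. They differ by $\tilde O(d^2)$ once $K^d\ge128$ and $\varepsilon\le1/(4dK)$ (Theorems 4.1 & 4.2). For large $c$, the gain over $c^d$ approaches a factor two per dimension. For $c=1+\eta$ with small $\eta$, the exponent falls from about $\eta d$ to about $\eta^2d/2$. We also obtain the best bounds on the base that hold for all norms (Proposition 4.3).

Third, we show that the base becomes exactly $c$ when the norm is unknown. This holds for polynomially small accuracy and polynomially bounded distortion of the norm, both beyond the thresholds given in the abstract (Theorems 5.1 & 5.2). Ignorance of the geometry thus has an exponential price, while ignorance of $c$ has a polynomial one.

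Finally, Section 6 draws consequences for quadratic growth and polynomial tractability. Proofs are in the Appendix.

## 2 Problem setting & related work

**Setup.** Fix $d\ge2$, $c>1$ and a norm $\|\cdot\|$ on $\mathbb R^d$. Let $\mathcal F(c)$ be the class of measurable $f:\mathbb R^d\to\mathbb R$ that have a point $x^*$ with $\|x^*\|\le1$ and
$$\|x-x^*\|\ \le\ f(x^*)-f(x)\ \le\ c\,\|x-x^*\|\qquad\text{for all }x\in\mathbb R^d.\tag{1}$$
These are the growth bounds behind Definition 4.2 of [1], with the smaller slope normalized to one. Such a function may be discontinuous and may have arbitrarily many local maxima.

The *gap* of $x$ is $f(x^*)-f(x)$, and $x$ is *$\varepsilon$-optimal* if its gap is at most $\varepsilon$. For $\varepsilon\in(0,1)$, let $N(\varepsilon)$ be the least budget with which some adaptive randomized algorithm evaluates an $\varepsilon$-optimal point with probability at least $1/2$, for every $f\in\mathcal F(c)$. Only evaluations are counted.

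**Preliminaries.** The simplest solver evaluates a $1/(2c)$-net of the current ball and recenters a ball of half the radius at the best point. It spends at most $(1+4c)^d$ evaluations per halving.

**Notations.** We write $B(u,r)$ for a closed ball of $\|\cdot\|$, $|\cdot|$ for the Euclidean norm, and $\mathbb S^d$ for the unit sphere of $\mathbb R^{d+1}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(cd)$. Throughout,
$$K=\frac{c+1/c}{2},\qquad \tau=\frac{c^2-1}{c^2+1},\qquad\text{so that}\qquad 1-\tau^2=K^{-2},\quad c^2=\frac{1+\tau}{1-\tau}.$$

### 2.1 Related solution strategies

**Optimistic and Lipschitz optimization.** The analyses in [2, 3, 4] give geometric or nearly geometric convergence under conditions like (1), with constants governed by packing numbers. For certified optimization, Bachoc, Cesari and Gerchinovitz [5] and Zhao [6] characterize the cost by an integral of the form $\int(\text{gap}+\varepsilon)^{-d}$. Their upper and lower bounds differ by factors exponential in $d$, which is the scale we resolve in our setting. Our proof of Theorem 3.1 uses a similar scale-free weight.

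**Search with approximate distances.** Fernández, Woodruff and Yasuda [7] prove an exponential lower bound for finding a grid point from multiplicatively perturbed $\ell_p$ distances. Their adversary answers with a fixed function, an idea that we reuse. Moran and Nesterova [8] show that geometric decay is the optimal type of convergence under multiplicative errors, with an upper bound by grid refinement. Lim and Auer [9] compare representatives of two well-separated heavy groups of candidates. In a stochastic model with $n$ candidates they obtain $O((14d)^d\log n)$ queries. Related dichotomies underlie the ring separators of Indyk and Motwani [10]. Our first solver follows this elimination pattern, which goes back to the halving algorithm [11]. Its new ingredient is a separation theorem with the optimal base.

**Approximately convex optimization.** Random walks tolerate bounded perturbations of a log-concave density [12, 13], and lower bounds for perturbed convex functions appear in [14, 15]. These works mainly study how much error polynomial-time methods can withstand. Our second solver is in this tradition. It borrows the perturbation argument of Holley and Stroock [16] and the determinant-doubling step of Awerbuch and Kleinberg [17], and arranges them so that the factor $c^d$ is paid only once.

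## 3 Two-ball representation of the uncertainty

Think of a probability measure $\mu$ as the remaining candidates for $x^*$. We want two evaluations that eliminate a substantial mass whatever their outcome. The following theorem supplies the two sets between which they will decide.

**Theorem 3.1. (Two heavy balls).** *Let $\mu$ be a Borel probability measure on $B(0,1)$, for any norm. Let $L\ge1$, $t_0\in(0,1]$ and*
$$p=\frac1{6+2dL^d\ln(d/t_0)}.$$
*Then at least one of the following holds.*

*(i) Some ball $B(u,t_0)$ has mass at least $p$.*

*(ii) For some $t\in[t_0,d]$, two balls $B(u,t)$ and $B(v,t)$ with $\|u-v\|>2Lt$ each have mass at least $p$.*

The proof studies the set of *centers* of heavy balls. At some radius this set has large volume, so the isodiametric inequality forces it to contain two distant points. A single comparison then separates the two balls.

**Lemma 3.2. (Duel).** *Let $K_+=K$ for the Euclidean norm and $K_+=(c+1)/2$ for any other norm. Let $r>0$ and $\|u-v\|>2K_+r$. There are points $a,b$, depending only on $u$, $v$ and $c$, such that every $f$ satisfying (1) obeys*
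$$x^*\in B(u,r)\ \Rightarrow\ f(a)>f(b),\qquad x^*\in B(v,r)\ \Rightarrow\ f(b)>f(a).$$

In a general norm, $a$ and $b$ are the centers $u$ and $v$. In the Euclidean norm, the centers are contracted toward their midpoint by the factor $\tau$.

## 4 Elimination by duels: the known norm case

### 4.1 The two-ball search (TBS) algorithm

TBS works in phases, each of which halves the radius of a ball containing $x^*$.

---

**Algorithm 1** Two-Ball Search (TBS)

**Require:** the norm, $c$, $\varepsilon$

1. Set $t_0=1/(4c)$, $\delta=t_0/d$, $L=(1+1/d)K_+$, $m=0$ and $s=1$.
2. Repeat $\lceil\log_2(1/\varepsilon)\rceil$ times:
   - Let $S\subseteq B(0,1)$ be a $\delta$-net of $B(0,1)$ with at most $(3/\delta)^d$ points.
   - While $S\neq\emptyset$, apply Theorem 3.1 to the uniform measure on $S$.
     - In case (i), evaluate $f(m+su)$ and delete $B(u,t_0)$ from $S$.
     - Otherwise, take the points $a,b$ of Lemma 3.2 for $u,v$. If $f(m+sa)\le f(m+sb)$, delete $B(u,t)$ from $S$. If not, delete $B(v,t)$.
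   - Move $m$ to the best point evaluated so far and halve $s$.
3. Return $m$.

---

TBS economizes evaluations only. It handles a net of exponential size, and we do not claim a comparable bound on its running time.

### 4.2 Theoretical guarantees for TBS

**Theorem 4.1. (Convergence of TBS).** *For every norm, every $f\in\mathcal F(c)$ and every $\varepsilon\in(0,1)$, TBS returns an $\varepsilon$-optimal point after at most*
$$13\,d^2\ln^2(12cd)\;K_+^d\;\lceil\log_2(1/\varepsilon)\rceil$$
*evaluations. It is deterministic and uses only comparisons between values of $f$.*

The next result shows that in the Euclidean case the base cannot be lowered by randomization, by exact values, or by assuming global Lipschitz continuity as in [1].

**Theorem 4.2. (Minimax lower bound).** *Let $K_-=K$ for the Euclidean norm and $K_-=(c-1)/2$ for any other norm. If $K_-^d\ge128$ and $\varepsilon\le1/(4dK_-)$, then*
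$$N(\varepsilon)\ \ge\ \frac{K_-^d\,\ln(1/\varepsilon)}{256\ln(4dK_-)}.$$
*This remains true for the subclass of $c$-Lipschitz functions in $\mathcal F(c)$.*

For the Euclidean norm $K_-=K_+=K$. For general norms the remaining interval is real, since the sup norm alone approaches both of its ends.

**Proposition 4.3. (Sup norm).** *Let the norm be $\|\cdot\|_\infty$ and let $2Q-1<c<2Q+1$ for an integer $Q\ge1$. There are $C>0$ and $\sigma\in(0,1)$, depending only on $c$, such that*
$$N(\varepsilon)\le C\,d\,Q^{d}\ln(2/\varepsilon),\qquad\text{and, if }Q^d\ge32,\qquad N(\varepsilon)\ge\frac{Q^d}{32}\left\lfloor\frac{\ln(1/\varepsilon)}{\ln(1/\sigma)}\right\rfloor.$$

Indeed, $(c+1)/2$ tends to $Q$ as $c$ decreases to $2Q-1$, and $(c-1)/2$ tends to $Q$ as $c$ increases to $2Q+1$.

**Unknown conditioning.** For $j\ge1$, define $c_j>1$ by $K_+(c_j)^d=2^j$. Give a share $1/(j(j+1))$ of the budget to a copy of TBS tuned with $c_j$, and return the best point found. The copy $j=\lceil d\log_2K_+(c)\rceil$ has $c\le c_j\le3c$ and $K_+(c_j)^d\le2K_+(c)^d$. So Theorem 4.1 holds without knowledge of $c$, at the cost of a factor $O((1+d\ln c)^2)$.

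## 5 Learning the geometry: the unknown norm case

For $\Lambda\ge1$, let $\mathcal U(c,\Lambda)$ be the class of measurable functions that satisfy (1) for some $x^*$ with $|x^*|\le1$ and for *some* norm with
$$|v|/\Lambda\le\|v\|\le|v|\qquad\text{for all }v.$$
This includes a different unknown scale on each coordinate, the continuous analogue of an extension proposed in [1]. Let $N_{\mathcal U}(\varepsilon)$ be the corresponding minimax budget.

### 5.1 The projective Metropolis search (PMS) algorithm

Let $D=d+1$. A vector $z=(z',z_0)\in\mathbb R^d\times\mathbb R$ with $z_0\ne0$ represents the point $x(z)=z'/z_0$. Given a guess $F$ of the maximum value, one evaluation of $f$ yields
$$G(z)=|z_0|\,\bigl(F-f(x(z))\bigr).$$
For a good guess, $G$ approximates a seminorm that vanishes on the line through $(x^*,1)$. PMS looks for directions where $G$ is small and stretches its coordinates along them.

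---

**Algorithm 2** Projective Metropolis Search (PMS)

**Require:** $c$, $\varepsilon$, a run length $n$

*Subroutine* $\mathrm{Run}(F)$. Set $c'=(1+1/d)c$, $\delta=1/(2c'dD)$ and $M=I_D$. Repeat the following stage, stopping after $n$ evaluations in total or when a value $G\le0$ is seen.

1. Draw $\theta$ uniformly on $\mathbb S^d$ and evaluate $G(M\theta)$.
2. At each step, stay put with probability $1/2$. Otherwise draw $\theta'$ uniformly in the cap of angular radius $\delta$ around $\theta$, evaluate $G(M\theta')$, and move to $\theta'$ with probability $1\wedge(G(M\theta)/G(M\theta'))^{d-1}$.
3. End the stage as soon as an evaluated direction $\vartheta$ has $G(M\vartheta)\le1/(2\sqrt D)$. Choose $i$ maximizing $|\vartheta_i|$ and replace column $i$ of $M$ by $M\vartheta/G(M\vartheta)$.

*Main loop.* Evaluate $f(0)$ and set $J=\lceil\log_2(c/\varepsilon)\rceil$. For $j=1,\dots,J$:

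- Let $\Delta=c2^{-j}$, and let $\hat f$ be the best value seen before this phase.
- For each $i=0,\dots,2d$, make $\lceil\log_2(2J)\rceil$ independent calls to $\mathrm{Run}(\hat f+i\Delta/d)$.

Return the best point evaluated.

---

PMS stores one $D\times D$ matrix. Its work per evaluation is essentially one draw from a cap and one matrix-vector product.

### 5.2 Analysis of the PMS algorithm

**Theorem 5.1. (Convergence of PMS).** *For every $\Lambda\ge1$ and $\varepsilon\in(0,1)$ there is a run length $n$, depending only on $d,c,\Lambda,\varepsilon$, with the following property. On every $f\in\mathcal U(c,\Lambda)$, PMS returns an $\varepsilon$-optimal point with probability at least $1/2$ and uses*
$$O\bigl(d^9\,c^{d+1}\ln^4(cd\Lambda/\varepsilon)\bigr)$$
*evaluations.*

**Theorem 5.2. (Price of an unknown norm).** *If $\Lambda\ge2\sqrt d$ and $\varepsilon<1/(2\sqrt d)$, then $N_{\mathcal U}(\varepsilon)\ge c^d/4$. This holds even when the unknown norm is promised to come from an inner product.*

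If that inner product were revealed, a linear change of variables and Theorem 4.1 would lower the base on the same instances from $c$ to $K$. The hard instances here satisfy (1), but unlike those of Theorem 4.2 they are not claimed to be $c$-Lipschitz in the hidden norm.

## 6 Comparison of the rates

**Bases.** Fix $c$ and take $\varepsilon=d^{-2}$ and $\Lambda=2\sqrt d$. As $d\to\infty$, the $d$-th root of the minimax budget behaves as follows.

| Geometry | Base |
|---|---|
| Euclidean norm | $(c+1/c)/2$ |
| Sup norm, $c$ not an odd integer | $\lfloor(c+1)/2\rfloor$ |
| Any known norm | between $(c-1)/2$ and $(c+1)/2$ |
| Unknown norm | $c$ |

For example, $c=1.1$ and $d=1000$ give $K^d<100$ and $c^d>10^{41}$.

**Polynomial tractability.** Keep these $\varepsilon$ and $\Lambda$, and let $c\le2$ depend on $d$. Then $\ln K$ is of order $(c-1)^2$. The Euclidean problem therefore has a polynomial budget if and only if $c-1=O(\sqrt{\ln d/d})$. With an unknown norm, the condition is $c-1=O(\ln d/d)$.

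**Quadratic growth.** Suppose that $|x-x^*|^2\le f(x^*)-f(x)\le\kappa|x-x^*|^2$, with no smoothness assumed. Then $-\sqrt{f(x^*)-f}$ satisfies (1) with $c=\sqrt\kappa$ and gives the same comparisons as $f$, so TBS applies. Squaring the gaps of the hard instances transfers Theorem 4.2. The optimal base is thus $(\kappa+1)/(2\sqrt\kappa)$.

**Limits of the optimistic envelope.** Take $f(x)=-|x-x^*|$. The optimistic bound $\min_i\{f(x_i)+c|x-x_i|\}$ falls below $f(x^*)$ only inside the balls $B(x_i,|x_i-x^*|/c)$. By inequality (7) of the Appendix, each such ball covers at most a fraction $c^{-(d-1)}$ of any sphere centered at $x^*$. Discarding one such sphere in this way takes $c^{d-1}$ evaluations. Duels do better because they use both inequalities in (1).

## 7 Conclusion and Extensions

The conditioning number determines the exponential cost of optimization under (1). The base is $(c+1/c)/2$ in Euclidean space and $c$ when the norm must be learned. We do not treat three natural extensions: (1) reaching the Euclidean base with polynomial computation per evaluation, (2) the exact base for the other $\ell_p$ norms, and (3) discrete or mixed spaces, which lack the rescaling that our proofs use.

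# Appendix: Proofs of the theoretical results

## A Proofs for Section 3

**Proof of Theorem 3.1.** Suppose that (i) and (ii) both fail. Normalize Lebesgue measure so that $B(0,1)$ has volume one, and set
$$\rho(u)=d\wedge\min\{r\ge0:\mu(B(u,r))\ge p\},\qquad I=\int_{B(0,d+1)}\rho(u)^{-d}\,\mathrm du.$$
The function $\rho$ is 1-Lipschitz, and $\rho>t_0$ because (i) fails. We bound $I$ in two ways.

*Upper bound.* For $t\in[t_0,d)$, the closed set $W_t=\{\rho\le t\}$ has diameter at most $2Lt$ because (ii) fails. The Brunn–Minkowski inequality gives
$$2^d\operatorname{vol}(W_t)\le\operatorname{vol}(W_t-W_t)\le(2Lt)^d.$$
Since $\rho^{-d}=d^{-d}+\int_{t_0}^d d\,t^{-d-1}\mathbb I\{\rho\le t\}\,\mathrm dt$, we get
$$I\le(1+1/d)^d+dL^d\ln(d/t_0)<\frac1{2p}.\tag{2}$$

*Lower bound.* Fix $y\in B(0,1)$ and $\theta$ with $\|\theta\|=1$. The continuous function $s\mapsto\rho(y+s\theta)-s$ is positive at $0$ and nonpositive at $d$. Let $s^*$ be its first zero. For $s<s^*$, the point $u=y+s\theta$ lies in $B(0,d+1)$, and the Lipschitz property gives
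$$\|u-y\|<\rho(u)\le2s^*-s.$$
In polar coordinates around $y$, volume is $d\,s^{d-1}\mathrm ds$ times a probability measure on directions. Rescaling $s$ by $s^*$ on each ray yields
$$\int_{B(0,d+1)}\frac{\mathbb I\{\|u-y\|<\rho(u)\}}{\rho(u)^{d}}\,\mathrm du\ \ge\int_0^1\frac{d\,s^{d-1}}{(2-s)^d}\,\mathrm ds=\int_0^1\frac{2-s}{2}\,\frac{\mathrm d}{\mathrm ds}\Bigl(\frac s{2-s}\Bigr)^{d}\mathrm ds\ \ge\frac12.$$
Integrate this against $\mu(\mathrm dy)$. By the definition of $\rho$, we have $\mu\{y:\|u-y\|<\rho(u)\}\le p$ for every $u$. Fubini's theorem then gives $pI\ge1/2$, which contradicts (2). ∎

**Proof of Lemma 3.2.** By (1) and symmetry, it suffices to show that $\|y-b\|>c\|y-a\|$ for all $y\in B(u,r)$.

For a general norm take $a=u$ and $b=v$. Then $\|y-b\|>(2K_+-1)r=cr\ge c\|y-a\|$.

For the Euclidean norm, translate so that $v=-u$, and take $a=\tau u$ and $b=-\tau u$. Using $(c^2+1)\tau=c^2-1$,
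$$c^2|y-a|^2-|y-b|^2=(c^2-1)\bigl(|y|^2-2\langle y,u\rangle+\tau^2|u|^2\bigr)=(c^2-1)\bigl(|y-u|^2-|u|^2/K^2\bigr).$$
This is negative because $|y-u|\le r<|u|/K$. ∎

## B Proofs for Section 4

**Proof of Theorem 4.1.** Suppose that a phase starts with $x^*\in B(m,s)$. Let $y=(x^*-m)/s$, and let $y^*$ be a net point within $\delta$ of $y$. The function $f(m+s\,\cdot)/s$ satisfies (1) with maximizer $y$.

In case (ii) we have $t\ge t_0$, so $\|u-v\|>2K_+(1+1/d)t\ge2K_+(t+\delta)$. Lemma 3.2 therefore applies with $r=t+\delta$. If $y^*\in B(u,t)$, then $y\in B(u,r)$, so $a$ wins the duel and the disjoint ball $B(v,t)$ is deleted. The case $y^*\in B(v,t)$ is symmetric. Hence no duel deletes $y^*$.

Each step deletes at least a fraction $p$ of $S$, so $S$ is empty after at most $1+d\ln(3/\delta)/p$ steps. The point $y^*$ must then have been deleted in case (i). At that step TBS evaluated a point within $s(t_0+\delta)\le s/(2c)$ of $x^*$.

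By (1), the best point has gap at most $s/2$, and so lies within $s/2$ of $x^*$. By induction, the gap after $j$ phases is at most $2^{-j}$.

Finally, put $\ell=\ln(3/\delta)=\ln(12cd)$, so that $d\ell\ge6$. Then $1/p\le6+2ed\ell K_+^d\le(1+2e)d\ell K_+^d$. Each step uses at most two evaluations, so a phase uses at most
$$2+2(1+2e)d^2\ell^2K_+^d\le13d^2\ell^2K_+^d.\qquad∎$$

The lower bounds rely on a decoy function $h$ that is a plausible gap function for most locations of the maximizer. Say that $y$ *exposes* $x$ if $h(x)\notin[\|x-y\|,\,c\|x-y\|]$.

**Lemma B.1. (From one scale to many).** *Let $h:\mathbb R^d\to(0,\infty)$ be $c$-Lipschitz, let $\sigma\in(0,1)$, and let $Y$ be a random point of $B(0,1-\sigma)$. Suppose that for every $x$,*
$$\mathbb P\bigl(\text{some }y\in B(Y,\sigma)\text{ exposes }x\bigr)\le q\le1/32.$$
*Then $N(\varepsilon)\ge J/(32q)$ with $J=\lfloor\ln(1/\varepsilon)/\ln(1/\sigma)\rfloor$, even for $c$-Lipschitz functions.*

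**Proof.** We may assume $J\ge1$.

*The random instance.* Take independent copies $Y_j$ of $Y$. Set $s_j=\sigma^j$, $m_0=0$, $m_{j+1}=m_j+s_jY_j$ and $x^*=m_J$. The balls $B_j=B(m_j,s_j)$ are nested. Define
$$h_j(x)=s_jh\Bigl(\frac{x-m_j}{s_j}\Bigr),\qquad A_j(x)=\|x-m_j\|+s_j,\qquad C_j(x)=c\bigl(\|x-m_j\|-s_j\bigr).$$
The sequence $A_j(x)$ is nonincreasing and at least $\|x-x^*\|$. The sequence $C_j(x)$ is nondecreasing and at most $c\|x-x^*\|$.

For $a\le b$, write $\operatorname{clip}(g;a,b)=a\vee(g\wedge b)$. Set $g_0=h_0$ and
$$g_j=\operatorname{clip}(g_{j-1};\,h_j\wedge A_j,\,h_j\vee C_j)\qquad(1\le j<J),$$
$$f(x)=-\operatorname{clip}\bigl(g_{J-1}(x);\,\|x-x^*\|,\,c\|x-x^*\|\bigr).$$
Then $f$ is $c$-Lipschitz and belongs to $\mathcal F(c)$. The function $g_j$ depends only on $m_0,\dots,m_j$.

*Hits.* For $0\le j<J$, call $x$ a *hit at level $j$* unless $A_{j+1}(x)\le h_j(x)\le C_{j+1}(x)$. We need three facts.

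(a) If $x$ is not a hit at level $j$, then $f(x)=-g_j(x)$. Indeed, at $x$ we have
$$A_{j+1}\le h_j\wedge A_j\le g_j\le h_j\vee C_j\le C_{j+1},$$
and every later clipping interval contains $[A_{j+1},C_{j+1}]$.

(b) Given $m_0,\dots,m_j$, a fixed $x$ is a hit at level $j$ with probability at most $q$. If $h_j(x)<A_{j+1}(x)$, a farthest point $y$ of $B_{j+1}$ from $x$ has $\|x-y\|>h_j(x)$. If $h_j(x)>C_{j+1}(x)$, a nearest point has $c\|x-y\|=C_{j+1}(x)\vee0<h_j(x)$. After rescaling $B_j$ to the unit ball, both cases imply the event in the hypothesis.

(c) An $\varepsilon$-optimal point is a hit at every level. It lies in $B_J$ because $\varepsilon\le s_J$, so $C_{j+1}(x)\le0<h_j(x)$ for all $j<J$.

*Counting.* Fix the random seed of the algorithm, and extend it arbitrarily so that it never stops. Keep a counter $j$, initially $0$, and test each query at level $j$. If the query is not a hit, its answer is $-g_j(x)$ by (a). If it is a hit, increase $j$ and test the same query again. Stop when $j=J$. By (c), this happens no later than the first $\varepsilon$-optimal query.

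Let $T_j$ be the number of tests at level $j$. The history until the counter reaches $j$ is determined by $m_0,\dots,m_j$, and so is $g_j$. Given these centers, the points tested at level $j$ therefore form an initial segment of a fixed sequence. By (b) and a union bound, $\mathbb P(T_j\le1/(8q))\le1/8$.

By Markov's inequality, with probability at least $3/4$ more than half of the levels have $T_j>1/(8q)$. At most $J-1$ tests are repeats. On this event, the first $\varepsilon$-optimal query has index greater than $J/(16q)-J\ge J/(32q)$. Averaging over the seed shows that with a budget of at most $J/(32q)$, some instance is solved with probability at most $1/4$. ∎

**Proof of Theorem 4.2.** We first choose $h$ so that, for every $x$, the points of $B(0,1)$ exposing $x$ lie in at most two balls of radius $1/K_-$.

*Euclidean norm.* Take $h(x)=\sqrt{(1+\tau)(1+|x|^2)}$. Its Lipschitz constant is $\sqrt{1+\tau}\le c$. If $y$ exposes $x$, then
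$$|x-y|^2<(1-\tau)(1+|x|^2)\qquad\text{or}\qquad|x-y|^2>(1+\tau)(1+|x|^2).$$
Equivalently, $\lambda|x-y|^2<\lambda(1-\lambda)(1+|x|^2)$ for $\lambda=\tau$ or $\lambda=-\tau$. For this $\lambda$ and $|y|\le1$,
$$|y-\lambda x|^2=(1-\lambda)|y|^2+\lambda|x-y|^2-\lambda(1-\lambda)|x|^2<(1-\lambda)+\lambda(1-\lambda)=K^{-2}.$$
So $y\in B(\tau x,1/K)\cup B(-\tau x,1/K)$.

*General norm.* Take $h(x)=\|x\|+1$. For $\|y\|\le1$ we have $\|x-y\|\le h(x)\le\|x-y\|+2$. So exposure forces $c\|x-y\|<\|x-y\|+2$, that is,
$$\|x-y\|<\frac2{c-1}.\tag{3}$$

In both cases, let $\sigma=1/(4dK_-)$ and let $Y$ be uniform in $B(0,1-\sigma)$. Comparing volumes, the probability in Lemma B.1 is at most
$$2\Bigl(\frac{1/K_-+\sigma}{1-\sigma}\Bigr)^d\le2K_-^{-d}\,e^{1/4}\cdot\frac43\le4K_-^{-d}.$$
Apply the lemma with $q=4K_-^{-d}\le1/32$, and use $\lfloor t\rfloor\ge t/2$ for $t\ge1$. ∎

**Proof of Proposition 4.3.** *Upper bound.* Maintain an axis-parallel box containing $x^*$. Translate, rescale and reorder coordinates so that it lies in $[-1,1]^d$ and its first side is $[-1,1]$.

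Set $\eta=(2Q+1-c)/(4Q)$, which lies in $(0,1/(2Q))$. Let $\Gamma$ be the set of centers of the $Q^{d-1}$ cubes of side $2/Q$ that tile $[-1,1]^{d-1}$. Evaluate $f$ on the two layers $\{\pm(1+1/Q-\eta)\}\times\Gamma$.

If $x_1^*\ge1-\eta$, some point of the positive layer is within $1/Q$ of $x^*$ and has gap at most $c/Q$. Every point of the negative layer then has gap at least $2+1/Q-2\eta>c/Q$. The case $x_1^*\le-1+\eta$ is symmetric. We may therefore delete the slab of width $\eta$ on the side opposite to a best point.

Each step multiplies a longest side by $1-\eta/2$. After $O(d\eta^{-1}\ln(2c/\varepsilon))$ steps all sides are at most $\varepsilon/c$, and any point of the box is $\varepsilon$-optimal.

*Lower bound.* Here $Q\ge2$ and $2/(c-1)<1/(Q-1)$. Choose $\sigma\in(0,1)$ with $2/(c-1)+\sigma\le(1-\sigma)/(Q-1)$. Let $Y$ be uniform on the regular grid with $Q$ points per axis that spans $[-(1-\sigma),1-\sigma]^d$, and let $h(x)=\|x\|_\infty+1$.

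By (3), the event in Lemma B.1 requires $\|Y-x\|_\infty$ to be less than half the grid spacing. At most one grid point qualifies, so the lemma applies with $q=Q^{-d}$. ∎

## C Proofs for Section 5

Fix $f\in\mathcal U(c,\Lambda)$, $\Delta>0$ and a guess $F$ with
$$0\le F-f(x^*)\le\Delta/d.\tag{4}$$
The function $H(z)=\|z'-z_0x^*\|$ is a seminorm on $\mathbb R^D$ whose kernel is spanned by $(x^*,1)$. By (1) and (4),
$$H(z)\le G(z),\qquad\text{and}\qquad G(z)\le c'H(z)\ \text{ unless }x(z)\text{ is }\Delta\text{-optimal}.\tag{5}$$
Every column $z$ of $M$ satisfies $H(z)\le1$. This holds for $M=I_D$, and (5) shows that replacements preserve it. A value $G\le0$ can occur only when $x^*$ itself is evaluated. Directions with $z_0=0$ are drawn with probability zero.

**Lemma C.1. (Length of a stage).** *Assume (4), and let $M$ be invertible with columns satisfying $H\le1$. The expected number of evaluations until the stage ends or a $\Delta$-optimal point is evaluated is $O(d^7c^{d+1}\ln(cd))$.*

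**Proof.** Write $G_M(\theta)=G(M\theta)$ and $H_M(\theta)=H(M\theta)$. The seminorm $H_M$ is at most $\sum_i|\theta_i|$, so it is $\sqrt D$-Lipschitz.

Let $T\subseteq\mathbb S^d$ consist of the directions that end the stage, those that give a $\Delta$-optimal point, and the null set where $G_M$ is undefined. Let $U=\mathbb S^d\setminus T$. By (5), on $U$ we have
$$\frac1{2\sqrt D}<G_M\le c'H_M\le c'\sqrt D,\qquad\text{so}\qquad H_M>\alpha:=\frac1{2c'\sqrt D}.$$
Put $w_0=H_M^{-(d-1)}$. Put $w=G_M^{-(d-1)}$ on $U$ and $w=+\infty$ on $T$. Then $w_0/c'^{\,d-1}\le w\le w_0$ on $U$. All integrals below use the uniform probability measure on $\mathbb S^d$.

Let $P$ be the transition operator of the walk on $U$, killed when a proposal falls in $T$. It is self-adjoint on $L^2(U,w)$, and nonnegative because the walk is lazy. Take $\varphi\in L^2(U,w)$ and extend it by zero on $T$. Let $\psi(\theta)$ be the average of $(\varphi(\theta)-\varphi(\theta'))^2$ over $\theta'$ in the $\delta$-cap around $\theta$.

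*Step 1: comparison with the unperturbed weight.* Let $\theta$ be uniform on the sphere and $\theta'$ uniform in its cap. The Dirichlet form of the killed walk is
$$\langle\varphi,(I-P)\varphi\rangle_w=\tfrac14\,\mathbb E\bigl[(w(\theta)\wedge w(\theta'))\,(\varphi(\theta)-\varphi(\theta'))^2\bigr],$$
where pairs with both ends in $T$ contribute zero.

For every other pair, one end has $H_M>\alpha$, and the two values of $H_M$ differ by at most $\sqrt D\delta=\alpha/d$. The two values of $w_0$ are then within a factor $e$ of each other. Hence
$$\langle\varphi,(I-P)\varphi\rangle_w\ge\frac1{4e\,c'^{\,d-1}}\int\psi\,w_0.\tag{6}$$

*Step 2: a measure-preserving path to the optimum.* Let $\zeta$ be a unit vector in the kernel of $H_M$. Write $\theta=\zeta\cos\phi+\omega\sin\phi$, where $\phi\in(0,\pi)$ and $\omega$ is a unit vector orthogonal to $\zeta$.

The uniform measure is proportional to $\sin^{d-1}\phi\,\mathrm d\phi\,\mathrm d\omega$, and $H_M(\theta)=H_M(\omega)\sin\phi$. So $w_0\,\mathrm d\theta$ is proportional to $H_M(\omega)^{-(d-1)}\,\mathrm d\phi\,\mathrm d\omega$, which is invariant under shifts of $\phi$.

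Let $\eta=\delta/(2d)$, and let $R$ be the map $\phi\mapsto\phi-\eta$, defined on $\{\phi>\eta\}$. Directions with $\phi\le\eta$ have $H_M\le\eta\sqrt D\le\alpha$, so $\varphi$ vanishes there. Thus $\varphi(\theta)$ is a telescoping sum of at most $\pi/\eta$ increments along the orbit of $R$. By Cauchy–Schwarz and invariance,
$$\int\varphi^2w_0\le(\pi/\eta)^2\int_{\{\phi>\eta\}}(\varphi-\varphi\circ R)^2\,w_0.$$

The $\delta$-caps around $\theta$ and $R\theta$ both contain the $(\delta-\eta)$-cap around $\theta$. By concavity of the sine, this smaller cap has at least a fraction $(1-1/(2d))^d\ge1/2$ of their measure. Average the inequality
$$(\varphi(\theta)-\varphi(R\theta))^2\le2(\varphi(\theta)-\varphi(\theta'))^2+2(\varphi(R\theta)-\varphi(\theta'))^2$$
over $\theta'$ in the smaller cap. The left side is then at most $4\psi(\theta)+4\psi(R\theta)$. Using invariance again,
$$\|\varphi\|_w^2\le\int\varphi^2w_0\le8(\pi/\eta)^2\int\psi\,w_0.$$

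*Step 3: survival time.* Combining this with (6) gives $\|P\|\le1-\lambda$, where
$$\lambda^{-1}=32e\,(\pi/\eta)^2c'^{\,d-1}=O(d^6c^{d+1}).$$
From the uniform start, the probability of surviving $t$ steps is
$$\int_UP^t1\le\frac{\langle1,P^t1\rangle_w}{\inf_Uw}\le\frac{\sup_Uw}{\inf_Uw}\,e^{-\lambda t}\le(2c'D)^{d-1}e^{-\lambda t}.$$
Summing the minimum of this bound and $1$ over $t$ gives $O(\lambda^{-1}d\ln(cd))$. ∎

**Proof of Theorem 5.1.** Consider a run with no limit on its length, under (4) and with $\Delta\ge\varepsilon/2$. Each completed stage multiplies $|\det M|$ by $|\vartheta_i|/G(M\vartheta)$. This factor is at least $2$ because $|\vartheta_i|\ge1/\sqrt D$.

Every inserted column $z$ has $G(z)=1$. As long as no $\Delta$-optimal point has been evaluated, this gives $|z_0|\le1/\Delta$. Also $|z'-z_0x^*|\le\Lambda H(z)\le\Lambda$. So all columns have length at most $\Lambda+2/\Delta$.

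By Hadamard's inequality, at most $D\log_2(\Lambda+2/\Delta)$ stages can be completed without a $\Delta$-optimal evaluation. By Lemma C.1, the expected number of evaluations until one occurs is at most
$$n_0=O\bigl(d^8c^{d+1}\ln^2(cd\Lambda/\varepsilon)\bigr).$$
Take $n=\lceil2n_0\rceil$. By Markov's inequality, each run satisfying (4) evaluates a $\Delta$-optimal point with probability at least $1/2$.

The point $0$ has gap at most $c$, so the first phase starts with best gap at most $2\Delta$. Whenever a phase starts this way, one of its $2d+1$ guesses satisfies (4). That phase then reaches gap $\Delta$, except with probability at most $1/(2J)$.

All phases have $\Delta\ge\varepsilon/2$, and the last has $\Delta\le\varepsilon$. A union bound gives success probability at least $1/2$. The number of evaluations is at most $1+J(2d+1)\lceil\log_2(2J)\rceil\,n$, which is of the stated order. ∎

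**Proof of Theorem 5.2.** Let $\phi$ be the angle between a uniform point of $\mathbb S^k$ and a fixed line, where $k\ge1$. Then $\sin^2\phi$ has density proportional to $u^{k/2-1}(1-u)^{-1/2}$. Substituting $u=r^2v$ gives
$$\mathbb P(\sin\phi\le r)\le r^k\qquad(0\le r\le1).\tag{7}$$

Set $\beta=1/(2\sqrt d)$. Let $\xi=(\xi',\xi_0)$ be uniform on $\mathbb S^d$, conditioned on $|\xi_0|\ge\beta$. Before conditioning, $\xi_0$ has density at most $\sqrt{d/(2\pi)}$, so the conditioning event has probability at least $1/2$.

Let $\Pi$ be the orthogonal projection onto $\xi^\perp$, and define
$$x^*=\beta\,\xi'/\xi_0,\qquad\|v\|=|\Pi(v,0)|.$$
Then $|x^*|\le1$. Moreover $\|v\|^2=|v|^2-\langle v,\xi'\rangle^2$ lies between $\beta^2|v|^2$ and $|v|^2$, so this is an admissible inner-product norm.

Put $h(x)=|(x,\beta)|$, and let $\phi(x)$ be the angle between $\xi$ and the line through $(x,\beta)$. Since $(x^*,\beta)$ is parallel to $\xi$,
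$$\|x-x^*\|=|\Pi(x,\beta)|=h(x)\sin\phi(x)\le h(x).$$
Hence $f(x)=-\bigl(h(x)\wedge c\|x-x^*\|\bigr)$ belongs to $\mathcal U(c,\Lambda)$. For a fixed $x$, we have $f(x)=-h(x)$ unless $\sin\phi(x)<1/c$. By (7), this exception has probability at most $2c^{-d}$.

Fix the seed of an algorithm with budget $n$, and consider the queries it makes when every answer is $-h$. These queries do not depend on $\xi$. With probability at least $1-2nc^{-d}$, the function $f$ agrees with $-h$ on all of them. In that case the algorithm makes exactly these queries on $f$, and each has gap $h\ge\beta>\varepsilon$. Averaging over the seed, a success probability of $1/2$ requires $n\ge c^d/4$. ∎
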